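# THE SAMPLING ERROR OF SCENARIO TREES IN TERMS OF THE EXPECTED VALUE OF PERFECT INFORMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the worst case bias of conditionally sampled scenario trees for concave dynamic stochastic programmes. The programmes have compact convex constraints and relatively complete recourse, and no feasible decision sequence falls more than $B$ short of perfect foresight. The data process is arbitrary and no Lipschitz condition is imposed. If $\eta$ is the expected value of perfect information (EVPI), $d_t$ the decision dimension and $n_t$ the branching number at stage $t$, the bias is at most $\min\{\eta,(2B\eta\,\mathbb E\sum_t d_t/n_t)^{1/2}\}$. For $\eta\le B/4$ and every balanced tree, a linear programme attains this bound within an absolute constant. Given nodal EVPI bounds which are uniform over past decisions, we show that branching may be made proportional to these bounds and may stop where they are small. A termination rule using the sample EVPI is justified at finite sample sizes. For bounded objectives we obtain consistency for trees with collapsed nodes. If the objective is also continuous and strictly concave, the sample decisions converge, and on uniform trees the sample value is asymptotically normal.

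## 1. INTRODUCTION

A dynamic stochastic programme is usually solved by drawing a scenario tree from a conditional simulator and optimizing over the tree. Dempster [5] proposed that the *expected value of perfect information* (EVPI) should govern the shape of this tree. Nodes with high EVPI receive more branches, and nodes with negligible EVPI receive a single scenario. His consistency theorem [5, Theorem 4], whose proof is sketched, states that the values and solutions of strictly convex sample problems converge when the branching number tends to infinity at *every* node. It gives no rate, the EVPI does not appear in it, and it excludes the collapsed nodes which the algorithms produce. We prove a quantitative form of this theorem in which the EVPI controls the error.

Consistency of multistage discretizations has been studied further by Shapiro [20] and Pennanen [15], and Pflug and Pichler [16] bound the nested distance of random trees. The finite sample results closest to ours are those of Shapiro [21] and Reaiche [17]. They assume Lipschitz and sub-Gaussian conditions, cover the decision sets by nets, and divide the tolerance $\epsilon$ among the $T$ stages. When the sub-Gaussian parameters are bounded by the range $B$ of the objective, this method calls for a branching number of order
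$$B^2dT^2\epsilon^{-2}\log(LT/\epsilon),$$
where $d$ is the decision dimension and $L$ is a Lipschitz constant times a diameter. For concave problems satisfying (A1)–(A3) below and having EVPI $\eta\le B$, we show that
$$\lceil 2B\eta\,d\,(T-1)\,\epsilon^{-2}\rceil \tag{1}$$
branches per node make the bias at most $\epsilon$. One factor $B$ is replaced by $\eta$, while one factor $T$, the logarithm and the Lipschitz condition disappear. For $8\epsilon<\eta\le B/4$ the order of (1) is best possible.

The results of [17, 21] need no concavity, and they also control the optimizer of the sample problem. Under our assumptions that optimizer admits no uniform rate, even with two stages (Feldman [6]). We obtain a rate instead for a randomized policy computed from sample trees.

Finite sample confidence bounds for static convex problems are given by Guigues, Juditsky and Nemirovski [8]. Milz and Shapiro [14] prove multistage central limit theorems for stagewise independent data under Lipschitz and stochastic equicontinuity conditions. Stochastic approximation [12] and multilevel methods [19] lead to other estimators, to which our lower bounds do not apply. Our subject is the ordinary sample problem, whose total size can remain exponential in $T$.

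Section 2 defines the EVPI processes and sample problems. Section 3 proves an inequality for geometric means on sample trees, from which the bias bound is derived in §4. Branching, collapsing and termination rules are treated in §5. Sections 6 and 7 concern consistency and asymptotic normality. An insurance example in §8 shows that the bias bound is sharp, and §9 concludes. We first specify the problem.

Let $\omega=(\omega_1,\dots,\omega_T)$, $T\ge2$, be a *data process* with standard Borel state spaces, deterministic $\omega_1$ and fixed conditional distributions. Write $\omega^t$ and $x^t$ for the histories of data and decisions. We assume the following.

**(A1)** The feasible decision histories $x^t$ form a nonempty compact convex set $C_t(\omega^t)$ in a finite dimensional space, measurable in $\omega^t$. The projection of $C_{t+1}(\omega^{t+1})$ on its first $t$ blocks is $C_t(\omega^t)$ (*relatively complete recourse*).

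**(A2)** The objective $f$ is jointly measurable, and $f(\omega,\cdot)$ is finite, concave and upper semicontinuous on $C_T(\omega)$.

**(A3)** The *perfect foresight value* $\phi(\omega):=\max_{x\in C_T(\omega)}f(\omega,x)$ is integrable, and the *regret* $r(\omega,x):=\phi(\omega)-f(\omega,x)$ is at most $B$ on $C_T(\omega)$.

A *policy* is a nonanticipative decision process with $x^t\in C_t(\omega^t)$ for all $t$. The problem is
$$\text{(SP)}\qquad \pi_0:=\max_x\ \mathbb E f(\omega,x(\omega)),$$
the maximum being over policies. Randomization independent of $\omega$ does not increase this value. We use without further comment the standard facts that partial maximization and integration preserve measurability, concavity and upper semicontinuity in this setting, and that maximizers can be selected measurably [18, Chapter 14]. In particular, dynamic programming gives an optimal policy $x^*$.

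## 2. EVPI PROCESSES AND SAMPLE PROBLEMS

Fix $\omega^t$ and a feasible $x^{t-1}$. Let $\pi_t(\omega^t,x^{t-1})$ be the largest conditional expectation of $f$ attainable by a policy continuing $x^{t-1}$. Let $\phi_t(\omega^t,x^{t-1})$ be the conditional expectation of the pathwise maximum of $f$ over continuations of $x^{t-1}$. The *nodal EVPI* is
$$\eta_t(\omega^t,x^{t-1}):=\phi_t(\omega^t,x^{t-1})-\pi_t(\omega^t,x^{t-1})\in[0,B].$$
Along $x^*$ this is the EVPI process of [5]. At the root it equals
$$\eta:=\mathbb E\phi-\pi_0=\min_x\mathbb E\,r(\omega,x(\omega)).$$

Let $X_t(\omega^t,x^{t-1})$ be the set of feasible current decisions. Let $d_t=d_t(\omega^t)$ be a measurable bound on its dimension, valid for all $x^{t-1}$. The number of stage $t$ variables will always do.

A *branching rule* is a family of measurable positive integer functions $n_t(\omega^t)$, $t<T$. It generates a sample tree in which a node with history $\omega^t$ has $n_t(\omega^t)$ children. The children are drawn independently from the conditional distribution of $\omega_{t+1}$, and each has conditional probability $1/n_t(\omega^t)$ in the tree. Their subtrees are generated independently in the same way. Children with equal data remain distinct nodes.

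The tree is *balanced* if each $n_t$ is constant, and *uniform* if these constants agree. A rule may be chosen using earlier sample problems, provided that the new tree is drawn afresh. Our finite sample bounds then hold conditionally on the earlier problems. Put
$$S(\omega):=\sum_{t<T}\frac{d_t(\omega^t)}{n_t(\omega^t)},\qquad H:=\mathbb ES.$$
When the $d_t$ are constant we write $D:=\sum_{t<T}d_t$.

Let $\hat{\mathbb E}$ denote expectation over the scenarios of the tree. Successive conditioning gives $\mathbb E\hat{\mathbb E}Y=\mathbb EY$ for every integrable or nonnegative function $Y(\omega)$. A *tree policy* assigns a decision to each node, feasibly along each scenario. The *sample value* and *sample EVPI* are
$$\hat\pi:=\max\hat{\mathbb E}f,\qquad \hat\eta:=\hat{\mathbb E}\phi-\hat\pi=\min\hat{\mathbb E}r,$$
where the extrema are over tree policies. Since $x^*$ induces a tree policy, $\hat\pi\ge\hat{\mathbb E}f(\omega,x^*)$. Hence the *bias* satisfies
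$$\beta:=\mathbb E\hat\pi-\pi_0=\eta-\mathbb E\hat\eta\in[0,\eta]. \tag{2}$$
The sign of $\beta$ is well known [5, 13, 20]. By (2), bounding it amounts to showing that the sample tree retains most of the EVPI.

## 3. GEOMETRIC MEANS ON SAMPLE TREES

We begin with a static lemma. Its proof combines two familiar devices. One is the contraction of a convex set towards a point, used for Cover's universal portfolio [4] by Blum and Kalai [2] and for exp-concave losses in [9]. The other is the deletion of observations, as in the stability analyses [10, 11]. Our concern is with propagating the resulting inequality through a tree.

Let $K$ be a nonempty compact convex set of dimension at most $d$. Let $\nu$ be its uniform distribution relative to its affine hull. This is the weak limit of the uniform distributions on shrinking neighbourhoods of $K$, so it depends measurably on $K$.

**Lemma 1.** *Let $F_1,\dots,F_n$ be independent identically distributed random functions on $K$ which are positive, uniformly bounded, concave and upper semicontinuous. Put*
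$$\mu(x):=\mathbb EF_1(x),\qquad G:=\max_{y\in K}\prod_{j=1}^nF_j(y)^{1/n}.$$
*Let $\nu_k$ be the random probability measure proportional to $F_1\cdots F_k\,d\nu$, with $\nu_0:=\nu$. Then for $1\le m\le n$,*
$$\mathbb EG^m\le\kappa_m\,\mathbb E\int\mu^m\,d\nu_{n-m},\qquad \kappa_m:=\prod_{j=0}^{m-1}\Big(1+\frac d{n-j}\Big). \tag{3}$$

**Proof.** Fix the functions and a maximizer $y$. For $A\subset\{1,\dots,n\}$ define
$$I_A:=\int\prod_{j\notin A}F_j\,d\nu,\qquad P_A:=\prod_{i\in A}F_i(y).$$
Suppose $l:=n-|A|\ge1$ and $0<s<1$. The map $x\mapsto(1-s)x+sy$ sends $K$ into itself and multiplies volume by at least $(1-s)^d$. By concavity and positivity,
$$
\begin{aligned}
I_A&\ge(1-s)^d\int\prod_{j\notin A}\big[(1-s)F_j(x)+sF_j(y)\big]\,\nu(dx)\\
&\ge(1-s)^{d+l}I_A+s(1-s)^{d+l-1}\sum_{i\notin A}F_i(y)I_{A\cup\{i\}}.
\end{aligned}
$$
Rearranging, dividing by $s$ and letting $s\downarrow0$ gives
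$$\sum_{i\notin A}F_i(y)I_{A\cup\{i\}}\le(d+l)I_A. \tag{4}$$

Let $J_k$ be the average of $P_AI_A$ over sets of size $k$. Multiply (4) by $P_A/l$ and average over these sets. This gives $J_{k+1}\le(1+d/(n-k))J_k$, so $J_m\le\kappa_mI_\emptyset$.

The geometric mean of $P_A$ over sets of size $m$ is $G^m$. Write $P_A=(P_AI_A/I_\emptyset)(I_\emptyset/I_A)$ and apply the arithmetic–geometric mean inequality to each factor. We obtain
$$G^m\le\kappa_m\binom nm^{-1}\sum_{|A|=m}\frac{I_\emptyset}{I_A}.$$
The ratio $I_\emptyset/I_A$ is the integral of $\prod_{i\in A}F_i$ against the probability measure proportional to $\prod_{j\notin A}F_j\,d\nu$. That measure is independent of $(F_i)_{i\in A}$ and is distributed as $\nu_{n-m}$. Taking expectations proves (3). $\square$

The right side of (3) involves the functions being averaged only through their expectations at fixed decisions. The lemma can therefore be iterated without any uniform approximation of value functions.

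**Theorem 1 (Logarithmic sample problems).** *Assume* (A1). *Let $U(\omega,x)$ satisfy* (A2) *and take values in a compact subinterval of $(0,\infty)$. Let $u^*$ be the maximum of $\mathbb EU$ over policies, and $\hat M$ the maximum of $\hat{\mathbb E}\log U$ over tree policies. There is a randomized policy $x^G$, constructed below by conditional sampling, such that*
$$\mathbb E\exp(\hat M-\hat{\mathbb E}S)\le\mathbb EU(\omega,x^G)\le u^*. \tag{5}$$
*Moreover, for $m:=\lceil n_1/2\rceil$,*
$$\mathbb E\exp\{m(\hat M-\hat{\mathbb E}S-d_1/n_1)\}\le(u^*)^m. \tag{6}$$

**Proof.** At a leaf $v$ with history $\omega$ put $F_v(x^{T-1}):=\max_{x_T\in X_T}U(\omega,x^{T-1},x_T)$. At a node $v$ of stage $t<T$ put
$$F_v(x^{t-1}):=e^{-d_t/n_t}\max_{x_t\in X_t}\ \prod_{w\text{ child of }v}F_w(x^{t-1},x_t)^{1/n_t}. \tag{7}$$
By (A1), the functions of all the children have the same domain $C_t(\omega^t)$. Geometric means of positive concave functions are concave, so every $F_v$ is positive, concave, upper semicontinuous and at most $\sup U$. Taking logarithms in (7) shows that
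$$\log F_{\rm root}=\hat M-\hat{\mathbb E}S.$$
Let $u_t(\omega^t,x^{t-1})$ be the expectation of $F_v(x^{t-1})$ over the subtree of a node with history $\omega^t$.

We now define $x^G$. At stage $t<T$, given $\omega^t$ and $x^{t-1}$, simulate $n_t-1$ fresh children $w$ with their subtrees. Draw $x_t$ with density proportional to $\prod_wF_w(x^{t-1},x_t)$ relative to the uniform distribution on $X_t$. At stage $T$, maximize $U$.

Lemma 1 with $m=1$, together with $1+d_t/n_t\le e^{d_t/n_t}$, gives
$$u_t(\omega^t,x^{t-1})\le\mathbb E\{u_{t+1}(\omega^{t+1},x^{t-1},x_t^G)\mid\omega^t,x^{t-1}\}. \tag{8}$$
Thus $u_t$ is a submartingale along $x^G$, with terminal value $U(\omega,x^G)$. This proves (5).

Applying (8) from stage 2 onwards shows that $\mathbb Eu_2(\omega^2,x_1)\le u^*$ for every feasible $x_1$. For $m=\lceil n_1/2\rceil$ we have $\kappa_m\le e^{2md_1/n_1}$. Lemma 1 at the root now gives $\mathbb EF_{\rm root}^m\le e^{md_1/n_1}(u^*)^m$, which is (6). $\square$

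## 4. SMALL SAMPLE BIAS

To return to the ordinary sample problem we use the chord inequality behind the small loss bounds of Freund and Schapire [7]. It is applied once, to the whole horizon, and this is why a factor $T$ is saved in (1). Savings of a similar kind are obtained for Markov decision processes by variance arguments [1].

**Theorem 2 (EVPI bound on the sampling error).** *Under* (A1)–(A3), *for every branching rule,*
$$0\le\mathbb E\hat\pi-\pi_0\le\min\big\{\eta,\sqrt{2B\eta H}\big\}. \tag{9}$$
*If $f(\omega,x^*)$ has finite variance $\sigma_*^2$, then*
$$\mathbb E|\hat\pi-\pi_0|\le\sqrt{2B\eta H}+\sigma_*/\sqrt{n_1}. \tag{10}$$
*For every $\theta>0$, the policy of Theorem 1 for $U:=1-\theta r/((1+\theta)B)$ satisfies*
$$\pi_0-\mathbb Ef(\omega,x^G)\le\theta\eta/2+(1+1/\theta)BH. \tag{11}$$
*The infimum of the right side over $\theta$ is $\sqrt{2B\eta H}+BH$.*

**Proof.** Scale so that $B=1$. In view of (2) we may assume $H<\infty$. For $c>0$ put $\lambda:=1-e^{-c}$ and $U:=1-\lambda r$. Convexity of the exponential gives $U\ge e^{-cr}$ for $r\in[0,1]$. Hence
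$$\hat M\ge-c\hat\eta,\qquad u^*=1-\lambda\eta\le e^{-\lambda\eta}. \tag{12}$$
Apply Jensen's inequality to (5) and use $\log(1-z)\le-z$. This yields
$$\lambda\eta\le\lambda\,\mathbb Er(\omega,x^G)\le c\,\mathbb E\hat\eta+H. \tag{13}$$
Since $\lambda\ge c-c^2/2$, we obtain
$$\eta-\mathbb E\hat\eta\le c\eta/2+H/c.$$
Minimizing over $c$ and using (2) proves (9).

The variable $\hat\pi-\hat{\mathbb E}f(\omega,x^*)$ is nonnegative and has mean $\beta$. Also $\hat{\mathbb E}f(\omega,x^*)$ is the mean of $n_1$ independent subtree averages. Each has expectation $\pi_0$ and, by Jensen's inequality, variance at most $\sigma_*^2$. This proves (10).

Finally take $c=\log(1+\theta)$. Then $1/\lambda=1+1/\theta$ and $c/\lambda\le1+\theta/2$. The second inequality of (13), with $\mathbb E\hat\eta\le\eta$, gives (11). $\square$

For a uniform tree with $n$ branches, $H=D/n$, and (1) follows.

Unbounded regrets can be handled by a change of sampling measure. Suppose that $R(\omega):=\sup_xr(\omega,x)$ satisfies $0<\mathbb ER<\infty$. Sample from the distribution with density $R/\mathbb ER$ and use the objective $-r\,\mathbb ER/R$, taken as zero where $R=0$. Every policy has the same expected regret as before. The reweighted problem therefore has the same EVPI, and Theorem 2 applies to it with $B=\mathbb ER$.

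## 5. SEQUENTIAL SAMPLING WITH EVPI CRITERIA

**Branching and collapsing**

An *EVPI majorant* is a family of measurable functions $e_t(\omega^t)\in[0,B]$ such that $e_T=0$ and
$$e_t(\omega^t)\ge\eta_t(\omega^t,x^{t-1})\quad\text{for all feasible }x^{t-1}.$$

**Theorem 3 (Nodal EVPI as an importance criterion).** *Assume* (A1)–(A3). *Let $e$ be an EVPI majorant and let $0<\epsilon<e_1$. Put $\tau:=\min\{t:e_t\le\epsilon\}$ and $\ell:=\lceil\log_2(e_1/\epsilon)\rceil$. For every branching rule,*
$$\mathbb E\hat\pi-\pi_0\le\epsilon+2\Big(B\ell\ \mathbb E\sum_{t<\tau}\frac{d_te_t}{n_t}\Big)^{1/2}. \tag{14}$$
*In particular, for constant $d_t\ge1$, the rule*
$$n_t:=\lceil4B\ell D\,e_t/\epsilon^2\rceil\quad(t<\tau),\qquad n_t:=1\quad(t\ge\tau)$$
*has bias at most $2\epsilon$.*

**Proof.** Subtracting $\phi$ from $f$ changes no EVPI or bias, so we may assume $f$ bounded. For a node $v$ with history $\omega^t$, let $\hat V_v(x^{t-1})$ be the optimal value of the sample problem on its subtree. Put
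$$\beta_t(\omega^t,x^{t-1}):=\mathbb E\{\hat V_v(x^{t-1})\mid\omega^t\}-\pi_t(\omega^t,x^{t-1}).$$
Applying (2) to the remaining problem gives $0\le\beta_t\le e_t$.

For $0\le k\le\ell$ define the stopping times
$$\tau_k:=\min\{t:e_t\le\max(2^{-k}e_1,\epsilon)\},$$
so that $\tau_0=1$ and $\tau_\ell=\tau$. By construction,
$$e_{\tau_k}\le2e_s\qquad(\tau_k\le s<\tau_{k+1}). \tag{15}$$
Write $\mathbb E_k$ for expectation conditional on the data up to $\tau_k$. Set
$$Y_k:=\sum_{\tau_k\le s<\tau_{k+1}}\frac{d_se_s}{n_s},\qquad b_\ell:=\epsilon,\qquad b_k:=2\sqrt{B\,\mathbb E_kY_k}+\mathbb E_kb_{k+1}.$$
We show by backwards induction that $\beta_{\tau_k}\le b_k$ for all feasible past decisions. This is clear for $k=\ell$.

Fix a history with $\tau_k=t$ and a feasible $x^{t-1}$, and put $\sigma:=\tau_{k+1}$. If $\sigma=t$, the claim follows directly from the induction hypothesis.

Otherwise form an auxiliary problem starting at $(\omega^t,x^{t-1})$. Before $\sigma$ it has the original data and constraints. Its observation at stage $\sigma$ consists of $\omega_\sigma$ together with a random subtree descending from $\omega^\sigma$, generated by the given rule. Its objective is the value $\hat V(x^{\sigma-1})$ of that subtree. From $\sigma$ onwards its decisions are fixed at zero, and we take $d_s=0$, $n_s=1$ and no further data.

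This problem satisfies (A1)–(A3). Indeed $\hat V$ is concave and upper semicontinuous, and it lies between the subtree average of $\phi-B$ and that of $\phi$. The sample value of the auxiliary problem has the same distribution as $\hat V_v(x^{t-1})$.

The optimal value of the auxiliary problem is
$$\pi'=\max_x\mathbb E_k\{\pi_\sigma(\omega^\sigma,x^{\sigma-1})+\beta_\sigma(\omega^\sigma,x^{\sigma-1})\}.$$
Dynamic programming and the induction hypothesis give
$$\pi_t\le\pi'\le\pi_t+\mathbb E_kb_{k+1}.$$
Its expected perfect foresight value is at most $\phi_t$, since maximizing separately on each scenario of the subtree can only increase $\max\hat V$. Its EVPI is therefore at most $\phi_t-\pi_t\le e_t$. By Theorem 2 and (15),
$$\mathbb E_k\hat V_v(x^{t-1})-\pi'\le\Big(2Be_t\,\mathbb E_k\sum_{t\le s<\sigma}\frac{d_s}{n_s}\Big)^{1/2}\le2\sqrt{B\,\mathbb E_kY_k}.$$
This completes the induction.

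The inequalities of Jensen and Cauchy–Schwarz now give
$$\beta\le b_0\le\epsilon+2\sum_{k<\ell}\sqrt{B\,\mathbb EY_k}\le\epsilon+2\Big(B\ell\sum_{k<\ell}\mathbb EY_k\Big)^{1/2}.$$
This is (14). For the stated rule the sum in (14) is at most $\epsilon^2/(4B\ell)$, which gives the last assertion. $\square$

The majorant cannot be replaced by the EVPI along an optimal policy. Let $T=3$, let $\omega_2$ be trivial and let $\omega_3=\pm1$ with equal probabilities. Take
$$0\le x_1\le1,\qquad|x_2|\le x_1,\qquad f=\omega_3x_2-x_1/2.$$
The unique optimal policy is zero, so $\pi_0=0$ and $\eta_2(\omega^2,x_1^*)=0$. Yet collapsing the stage 2 nodes gives $\hat\pi=1/2$, however many branches leave the root. The collapse makes a different first decision attractive.

**Termination**

The next result uses no majorant and no prior knowledge of $\eta$.

**Theorem 4 (Sample EVPI as an error certificate).** *Assume* (A1)–(A3) *and suppose $S(\omega)\le\bar H$ for all $\omega$. Let $0<\delta<1$ and put $\Delta:=2\bar H+2n_1^{-1}\log(2/\delta)$. With probability at least $1-\delta$,*
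$$|\hat\eta-\eta|\le\sqrt{2B\eta\Delta}+B\Delta\le\sqrt{2B\hat\eta\Delta}+3B\Delta. \tag{16}$$

*Suppose further that the $d_t$ are constant and $0<\epsilon\le B$. At iteration $N=1,2,\dots$ compute the sample EVPI $\hat\eta_N$ of a uniform tree with $2^N$ branches per node. Put*
$$\Delta_N:=2^{1-N}\big[D+\log(2N(N+1)/\delta)\big],$$
*and stop when $\sqrt{2B\hat\eta_N\Delta_N}+3B\Delta_N\le\epsilon$. With probability at least $1-\delta$ the procedure stops with $|\hat\eta_N-\eta|\le\epsilon$ and*
$$2^N\le C\,\frac{B(\eta+\epsilon)}{\epsilon^2}\Big[D+\log\frac2\delta+\log\log\frac{3B}\epsilon\Big], \tag{17}$$
*where $C$ is an absolute constant.*

**Proof.** Take $B=1$. By (6), (12) and Markov's inequality, for each fixed $c>0$ we have $\lambda\eta\le c\hat\eta+\Delta$ with probability at least $1-\delta/2$. For $\eta>0$ choose $c=\sqrt{2\Delta/\eta}$. As in the proof of Theorem 2, this gives
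$$\eta-\hat\eta\le\sqrt{2\eta\Delta}, \tag{18}$$
which is trivial for $\eta=0$.

In the other direction, $\hat\eta\le\hat{\mathbb E}r(\omega,x^*)$. The right side is the mean of $n_1$ independent variables in $[0,1]$, each with expectation $\eta$ and hence variance at most $\eta$. Bernstein's inequality [3] gives $\hat\eta-\eta\le\sqrt{\eta\Delta}+\Delta/3$ with probability at least $1-\delta/2$. This proves the first inequality of (16). The second follows because (18) implies $\sqrt\eta\le\sqrt{\hat\eta}+\sqrt{2\Delta}$.

Apply (16) at iteration $N$ with failure probability $\delta/(N(N+1))$. With probability at least $1-\delta$ it then holds at every iteration, and the estimate at termination has the stated accuracy. On the same event $\sqrt{\hat\eta_N}\le\sqrt\eta+\sqrt{\Delta_N}$, so the stopping statistic is at most $\sqrt{2\eta\Delta_N}+5\Delta_N$. The procedure therefore stops no later than the first $N$ with
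$$\Delta_N\le\frac{\epsilon^2}{10(\eta+\epsilon)}.$$
Solving this inequality for $2^N$, using $\eta\le1$, gives (17). $\square$

Since $\pi_0=\mathbb E\phi-\eta$, it only remains to estimate the ordinary expectation $\mathbb E\phi$. Unbranched scenarios suffice for this.

## 6. CONSISTENCY WITH COLLAPSED NODES

Consider a fixed sequence of branching rules $n_{t,N}$, $N=1,2,\dots$. No relation between the successive trees is assumed. Write $\beta_N$ for the biases and $\hat x_N$ for optimal tree policies.

**Theorem 5 (Consistency).** *Assume* (A1)–(A3) *with $f$ bounded. Suppose that $n_{1,N}\to\infty$ and that, for some EVPI majorant,*
$$\mathbb E\sum_{t<T}\frac{d_te_t}{n_{t,N}}\to0. \tag{19}$$
*Then $\hat\pi_N\to\pi_0$ in mean. If each $f(\omega,\cdot)$ is continuous and strictly concave, then for every $a>0$,*
$$\hat{\mathbb E}_N\mathbf 1\big\{\|\hat x_N-x^*\|+|f(\omega,\hat x_N)-f(\omega,x^*)|\ge a\big\}\to0 \tag{20}$$
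*in mean, and in particular $\hat x_{1,N}\to x_1^*$ in probability. All these limits hold almost surely if $n_{1,N}/\log N\to\infty$.*

**Proof.** Theorem 3, or (2) when $\epsilon\ge e_1$, gives $\limsup\beta_N\le\epsilon$ for every $\epsilon>0$. Hence $\beta_N\to0$.

Replacing one child of the root, with its subtree, changes $\hat\pi_N$ by at most $2\|f\|_\infty/n_{1,N}$. The bounded differences inequality [3] gives
$$\mathbb P\{|\hat\pi_N-\mathbb E\hat\pi_N|>z\}\le2\exp\{-n_{1,N}z^2/(2\|f\|_\infty^2)\}.$$
Convergence in mean follows. Under the growth condition the Borel–Cantelli lemma gives almost sure convergence. The same argument shows that $\hat{\mathbb E}_NY\to\mathbb EY$, in the same senses, for every bounded $Y(\omega)$.

For the decisions define
$$\psi(\omega,x):=f\big(\omega,\tfrac12(x+x^*)\big)-\tfrac12f(\omega,x)-\tfrac12f(\omega,x^*)\ge0.$$
The midpoint of $\hat x_N$ and $x^*$ is a tree policy, so
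$$\hat{\mathbb E}_N\psi(\omega,\hat x_N)\le\tfrac12\big[\hat\pi_N-\hat{\mathbb E}_Nf(\omega,x^*)\big].$$
Let $h_a(\omega)$ be the minimum of $\psi(\omega,\cdot)$ over those $x\in C_T(\omega)$ which satisfy the inequality in (20), with $h_a:=\infty$ if there are none. Compactness, continuity and strict concavity give $h_a>0$. For every $\gamma>0$, the left side of (20) is at most
$$\hat{\mathbb E}_N\mathbf 1\{h_a\le\gamma\}+\frac{\hat\pi_N-\hat{\mathbb E}_Nf(\omega,x^*)}{2\gamma}.$$
This converges to $\mathbb P\{h_a\le\gamma\}$. Letting $\gamma\downarrow0$ along a sequence proves (20). The first decision is common to all scenarios, so it converges as well. $\square$

For constant $d_t$, dominated convergence shows that (19) holds as soon as $n_{t,N}(\omega^t)\to\infty$ at almost every history with $e_t(\omega^t)>0$. All other nodes below the root may remain collapsed.

When branching grows everywhere, as in [5, Theorem 4], the qualitative conclusions do not need relatively complete recourse. Suppose that the nonempty compact convex sets $C_T(\omega)$ lie in a fixed box, that $f$ is bounded and satisfies (A2), and that some policy is almost surely feasible. Take $d_t\ge1$ to be the number of stage $t$ variables and suppose $H_N\to0$. On the box define
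$$f_L(\omega,x):=\max_{y\in C_T(\omega)}\{f(\omega,y)-L\|x-y\|\}.$$
These relaxed problems satisfy (A1)–(A3). As $L\to\infty$, $f_L$ decreases to $f$, extended by $-\infty$ outside $C_T(\omega)$. Let $\pi^L$ be their values, and let $x^*$ be a weak $L_2$ cluster point of their optimal policies.

The process $x^*$ is nonanticipative. Weak upper semicontinuity gives $\mathbb Ef_{L'}(\omega,x^*)\ge\lim_L\pi^L$ for each $L'$. By monotone convergence $x^*$ is feasible and optimal, and $\pi^L\downarrow\pi_0$. Since
$$\hat{\mathbb E}_Nf(\omega,x^*)\le\hat\pi_N\le\hat\pi_N^L,$$
the convergence of values follows from Theorem 5 for $f_L$. The proof for decisions is unchanged.

## 7. ASYMPTOTIC DISTRIBUTION

Theorem 1 also gives asymptotic normality, as in [5, Theorem 5], without Lipschitz conditions. Here the normalization is by the number of branches at the root.

**Theorem 6 (Asymptotic normality).** *Assume* (A1)–(A3), *with $d_t\ge1$, $f$ bounded, and each $f(\omega,\cdot)$ continuous and strictly concave. Suppose that $n_{1,N}\to\infty$ and $\sup_Nn_{1,N}H_N<\infty$, as is the case for growing uniform trees with constant $d_t$. Then*
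$$\sqrt{n_{1,N}}\,(\hat\pi_N-\pi_0)\to\mathcal N\big(0,\operatorname{Var}\pi_2(\omega^2,x_1^*)\big)$$
*in distribution.*

**Proof.** Take $B=1$ and write $n:=n_{1,N}$. Put $g(\omega,x):=f(\omega,x)-f(\omega,x^*(\omega))$, so that $|g|\le1$. Since $H_N\to0$, Theorem 5 applies with $e_t=1$ for $t<T$. It gives
$$v_N:=\mathbb E\hat{\mathbb E}_N\,g(\omega,\hat x_N)^2\to0.$$

Fix $a>0$ and let $\theta:=a/\sqrt n$, which is at most $1/2$ for large $N$. Apply Theorem 1 to $U:=1+\theta g$. Here $u^*=1$, so $\mathbb E\hat M\le H_N$. As $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, evaluating the logarithmic problem at $\hat x_N$ gives $\theta\beta_N-\theta^2v_N\le H_N$. Thus
$$\sqrt n\,\beta_N\le nH_N/a+av_N.$$
Letting $N\to\infty$ and then $a\to\infty$ shows that the nonnegative variable $\sqrt n\,[\hat\pi_N-\hat{\mathbb E}_Nf(\omega,x^*)]$ tends to zero in mean.

The average of $f(\omega,x^*)$ over the subtree of a child of the root equals $\pi_2(\omega^2,x_1^*)$ plus a centred error. These errors are independent for different children. They vanish if $T=2$, and otherwise their variances are at most
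$$\|f\|_\infty^2\,\mathbb E(1/n_{2,N})\le\|f\|_\infty^2H_N\to0.$$
Their sum divided by $\sqrt n$ is therefore negligible. The classical central limit theorem for the $n$ independent values of $\pi_2(\omega^2,x_1^*)$ completes the proof. $\square$

## 8. AN INSURANCE EXAMPLE

We show that the dependence of (9) on each of its parameters is correct.

**Theorem 7 (Sharpness).** *Fix $T\ge2$, positive integers $d_1,\dots,d_{T-1}$ and $0<\eta\le B/4$. Consider linear programmes with these dimensions and box constraints, satisfying* (A1)–(A3) *and having EVPI $\eta$.*

(a) *For every balanced branching rule there is such a programme with*
$$\mathbb E\hat\pi-\pi_0\ge\tfrac14\min\big\{\eta,\sqrt{B\eta H}\big\}.$$

(b) *There is such a programme, with a data path of probability at least $1/2$, having the following property. If a branching rule has bias at most $\epsilon$, where $0<\epsilon<\eta/8$, then along this path $n_t\ge B\eta D/(64\epsilon^2)$ at stages whose dimensions sum to more than $D/2$.*

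**Proof.** Take $B=1$ and choose $q_t>0$ with $\sum_td_tq_t=\eta$. At most one claim occurs over the horizon. For $t<T$ and $j\le d_t$, each of the claims $(t,j,+)$ and $(t,j,-)$ has probability $q_t$ and is revealed at stage $t+1$.

The decision $x_t\in[0,1]^{d_t}$ divides the exposure between the two claims of each pair. The objective is $-x_{tj}$ on the claim $(t,j,+)$, is $-(1-x_{tj})$ on the claim $(t,j,-)$, and is zero if there is no claim. Thus $\phi=0$, and every policy has expected regret $\eta$.

Let $a_t\ge1-2\eta\ge1/2$ be the probability that no claim has been revealed by stage $t$. Let $n_t$ be the branching number at that history. At a sample node with this history, let $N_j^\pm$ count the children revealing the claims $(t,j,\pm)$.

The sample problem separates over these nodes. Each contributes to $\hat\eta$ its probability in the tree multiplied by
$$\frac1{n_t}\sum_j\min(N_j^+,N_j^-)=\frac1{2n_t}\sum_j\big(N_j^++N_j^--|N_j^+-N_j^-|\big).$$
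The expected total probability of these nodes at stage $t$ is $a_t$. By (2),
$$\beta=\sum_{t<T}\frac{a_td_t}{2n_t}\,\mathbb E|Z_t|,$$
where $Z_t$ is a sum of $n_t$ independent variables, each equal to $+1$ or $-1$ with probability $q_t/a_t$ apiece and to zero otherwise.

Put $v:=\mathbb EZ_t^2=2n_tq_t/a_t$. Then $\mathbb EZ_t^4\le v+3v^2$, and Hölder's inequality gives
$$\mathbb E|Z_t|\ge\frac{v^{3/2}}{(v+3v^2)^{1/2}}\ge\tfrac12\min(v,\sqrt v).$$
Using $a_t\ge1/2$ we obtain
$$\beta\ge\frac14\sum_{t<T}d_t\min\Big(q_t,\sqrt{q_t/n_t}\Big). \tag{21}$$

For (a) take $q_t:=\eta/(n_tH)$ in (21).

For (b) take $q_t:=\eta/D$ and the path with no claim. Each stage with $n_t<\eta D/(64\epsilon^2)$ contributes more than $2\epsilon d_t/D$ to (21). If $\beta\le\epsilon$, the dimensions of these stages must sum to less than $D/2$. $\square$

## 9. CONCLUSION

For concave programmes satisfying (A1)–(A3) with EVPI $\eta\le B/4$, the worst case bias of a balanced sample tree is, within absolute constants,
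$$\min\Big\{\eta,\Big(B\eta\sum_{t<T}d_t/n_t\Big)^{1/2}\Big\}.$$
The EVPI thus determines how much branching is needed in the worst case, and its sample counterpart certifies when that amount has been reached.

Two questions remain. Theorem 3 takes the nodal majorant as given, and the example in §5 shows that the EVPI along one optimal policy is not a substitute. It would be useful to estimate a sufficient majorant cheaply from pilot trees. Our branching rules are also fixed before the tree they govern is drawn. The procedures of [5] retain or discard scenarios according to EVPI values computed from those same scenarios, and the resulting selection effect is not analysed here.
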